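# Sparsifying a Sample for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In deterministic matrix completion one selects a set of entries from which every matrix of small $\gamma_2$ norm can be approximated. Heiman, Schechtman and Shraibman used graph sparsifiers to show that $O(n)$ freely chosen entries of an $n\times n$ matrix are enough. We ask what happens when only some entries are available. If reading all of them gives mean squared error $\epsilon$, how many must actually be read?

The answer is a staircase. Suppose that each row has at most $D$ available entries, and that we read $D^{\delta}$ entries per row on average, where $0<\delta<1$ and $1/\delta$ is not an integer. For large $D$ one can always achieve error $O(\epsilon^{1/\lceil 1/\delta\rceil})$, and when $D\le\sqrt n$ this is best possible up to a universal constant. We also show that every sample with vanishing error contains one with $n^{1+o(1)}$ entries, and that the $o(1)$ may have to decay arbitrarily slowly. Thus samples, unlike graphs, do not always have sparsifiers of linear size.

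**Keywords:** matrix completion; graph sparsifiers; factorization norms; deterministic guarantees; spectral synthesis

## 1. INTRODUCTION

Suppose that we wish to approximate an unknown real $n\times n$ matrix $Y$ after querying a set $S\subset[n]^2$ of its entries. A standard method is to return a matrix $X$ of least $\gamma_2$ norm that agrees with $Y$ on $S$. Recall that $\gamma_2(Z)\le1$ if and only if $z_{ij}=\langle u_i,v_j\rangle$ for some vectors $u_i,v_j$ of length at most one.

The error is measured against a probability distribution $P$ on $[n]^2$. Write $\|Z\|_P^2=\sum p_{ij}z_{ij}^2$, and define

$$\mathrm{err}_P(S)=\max\{\|Z\|_P^2:\ \gamma_2(Z)\le 1,\ z_{ij}=0\text{ for all }(i,j)\in S\}.$$

We omit $P$ when it is uniform. This is the worst-case error of the sample, up to a factor of 4. Indeed, the method above gives $\|X-Y\|_P^2\le4\gamma_2(Y)^2\,\mathrm{err}_P(S)$, while no method that reads only $S$ can tell an extremal $Z$ from $-Z$.

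Heiman, Schechtman and Shraibman [6] constructed good samples from the sparsifiers of Batson, Spielman and Srivastava [2]. Writing $\langle X,Y\rangle=\sum x_{ij}y_{ij}$, their result is the following.

**Theorem 1** ([6, Corollary 12 and Remark 13]). *Let $Q$ be a probability distribution on $[n]^2$, and $d>1$. One can construct in deterministic polynomial time a set $S$ of at most $dn$ entries from the support of $Q$, and a matrix $W$ supported on $S$, such that $|\langle Q-W,R\rangle|\le C\gamma_2(R)/\sqrt d$ for every matrix $R$.*

Here and below, $C$ and $c$ denote positive universal constants. Taking $Q=P$ and $r_{ij}=z_{ij}^2$ gives $\mathrm{err}_P(S)\le C/\sqrt d$.

The motivation given in Ref. [6] is that one usually cannot query whichever entries one likes. So let $A\subset[n]^2$ be the set of *available* entries, and suppose that $\mathrm{err}_P(A)\le\epsilon$. Does $A$ contain a small subset that is also a good sample? Theorem 1 gives a subset of linear size when $A$ contains the support of $P$. Since every graph has a linear-size sparsifier, one might expect the same for every $A$.

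We show that the truth is different. Our upper bound holds for all $A$ and $P$.

**Theorem 2.** *Suppose that $A$ has at most $D$ entries in each row, and $\mathrm{err}_P(A)\le\epsilon$. For all positive integers $\ell,d$ there is a set $S\subset A$ of at most $dn$ entries with*

$$\mathrm{err}_P(S)\le C\left(\epsilon^{1/\ell}+\sqrt{D^{1/\ell}/d}\right).$$

Thus the error is $O(\epsilon^{1/\ell})$ as soon as $d\ge\epsilon^{-2/\ell}D^{1/\ell}$. The requirement that $\ell$ be an integer is not an artifact of the proof. Just below the scale $D^{1/\ell}$, the error can already be as large as on the next step.

**Theorem 3.** *Fix an integer $\ell\ge1$ and $0<\epsilon<1$. Let $D=D(n)\le\sqrt n$, and let $d=d(n)\ge1$ satisfy $d=o(D^{1/\ell})$. For all large $n$ there is a set $A$ with at most $D$ entries in each row and $\mathrm{err}(A)\le\epsilon$, such that every $S\subset A$ of at most $dn$ entries has*

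$$\mathrm{err}(S)\ge c\,\epsilon^{1/(\ell+1)}.$$

For example, with $\epsilon$ fixed, $O(n\sqrt D)$ entries always give error $O(\sqrt\epsilon)$, and in the worst case no set of $o(nD)$ entries does substantially better. The lower bound also applies to adaptive deterministic algorithms, since the oracle may answer every query with zero.

Earlier work concerns the quality of a given sample. Lee and Shraibman [7] bound the error of an arbitrary sample by approximating $P$, in the norm dual to $\gamma_2$, with weights on the revealed entries. We use their type of certificate in Theorem 6 below. Foucart et al. [5] give upper and lower bounds for noisy observations and rank-one error weights. Chatterjee [4] characterizes the dense patterns that allow stable recovery of low rank matrices, and asks what changes when the observations are exact. Closest on the sparsification side is the work of de Carli Silva, Harvey and Sato [3], who obtain linear-size solutions for semidefinite programs with nonnegative edge weights. In our examples the weights must have both signs and large cancellations. We know of no earlier bounds on the best subset of an arbitrary good sample.

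### 1.1. Bounds in Terms of $n$

Theorem 2 always applies with $D=n$. For fixed $\epsilon$ it then gives error $O(\epsilon^{1/\ell})$ from $O(n^{1+1/\ell})$ entries. This exponent of $\epsilon$ is optimal too.

**Theorem 4.** *For $0<\delta<\beta<1$ there is $c_{\delta,\beta}>0$ with the following property. For every $0<\epsilon<1$ and all large $n$, there is a set $A\subset[n]^2$ with $\mathrm{err}(A)\le\epsilon$, such that every $S\subset A$ of at most $n^{1+\delta}$ entries has $\mathrm{err}(S)\ge c_{\delta,\beta}\,\epsilon^{\beta}$.*

In particular, no bound of the form $n^{2-\Omega(1)}$ suffices to preserve the error up to a constant factor. If we only ask for error tending to zero, the answer is as follows.

**Corollary 5.** *If $\mathrm{err}(A_n)\to0$, then there are $S_n\subset A_n$ with $|S_n|\le n^{1+o(1)}$ and $\mathrm{err}(S_n)\to0$. Conversely, for every function $d(n)=n^{o(1)}$ there are sets $A_n$ with $\mathrm{err}(A_n)\to0$ such that, for large $n$, all subsets of at most $d(n)n$ entries have error at least $c$.*

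When $D=n$ and $n^{1+\delta}$ entries are read, our theorems place the optimal exponent of $\epsilon$ between $1/\lceil1/\delta\rceil$ and $\delta$, for non-integer $1/\delta$. We leave its exact value open.

### 1.2. Finding the Subset

The proof of Theorem 2 does not give an efficient algorithm. There is one that loses a square root, and it also explains which sets can be sparsified. Let $\mathrm{err}_P(A,\eta)$ be defined like $\mathrm{err}_P(A)$, with the condition $z_{ij}=0$ relaxed to $|z_{ij}|\le\eta$.

**Theorem 6.** *Given $P$, $A$ and $d>1$, one can find in deterministic polynomial time a set $S\subset A$ of at most $dn$ entries with*

$$\mathrm{err}_P(S)\le C\sqrt{\mathrm{err}_P(A,1/\sqrt d)}.$$

*Under the assumptions of Theorem 2, this is $O\big(\epsilon^{1/(2\ell)}+\sqrt{D^{1/\ell}/d}\big)$ for all $\ell$ simultaneously. Conversely, every $S\subset A$ of at most $dn$ entries satisfies $\mathrm{err}(A,\eta)\le4\,\mathrm{err}(S)+d\eta^2$ for all $\eta$.*

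For uniform $P$, then, a sample has good subsets of linear size exactly when it tolerates entrywise noise of small constant magnitude.

## 2. BACKGROUND

### 2.1. The $\gamma_2$ Norm

The following facts are immediate from the description of $\gamma_2$ by vectors. We have $|z_{ij}|\le\gamma_2(Z)$, and $\gamma_2(Z)$ is at most the largest Euclidean length of a row of $Z$. Multiplying rows or columns by numbers in $[-1,1]$ does not increase $\gamma_2$. The entrywise product satisfies $\gamma_2(X\circ Y)\le\gamma_2(X)\gamma_2(Y)$. The dual norm satisfies $\gamma_2^*(M)\le n\|M\|$, where $\|M\|$ is the operator norm. We write $\|M\|_1=\sum|m_{ij}|$.

By Grothendieck's inequality (see [6, Theorem 7]), every $Z$ with $\gamma_2(Z)\le1$ is twice a convex combination of rank-one sign matrices. The next lemma is Maurey's sampling argument [8].

**Lemma 7.** *Let $\mathcal N_N$ be the set of matrices $\frac2N(M_1+\dots+M_N)$, where the $M_i$ are rank-one sign matrices. Then $|\mathcal N_N|\le4^{nN}$. For every $P$ and every $Z$ with $\gamma_2(Z)\le1$, some $Z_0\in\mathcal N_N$ has $\|Z-Z_0\|_P\le2/\sqrt N$.*

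*Proof.* Draw the $M_i$ independently with mean $Z/2$. Each entry of the resulting $Z_0$ has variance at most $4/N$. ∎

### 2.2. Spherical Harmonics

We use standard facts that can be found in Ref. [1, Chapter 2]. Let $\mathbb S$ be the unit sphere in $\mathbb R^k$, $k\ge3$, with uniform probability measure $\sigma$. Let $\rho$ be the density of $\langle x,y\rangle$ for independent uniform $x,y$. Denote by $\mathbb E_s$ the expectation over a uniform pair $(x,y)$ with $\langle x,y\rangle=s$.

The Gegenbauer polynomials $\Phi_r=\Phi_{r,k}$ are the orthogonal polynomials for $\rho$, normalized by $\Phi_r(1)=1$. They satisfy

$$\Phi_{r,k}'=\frac{r(r+k-2)}{k-1}\,\Phi_{r-1,k+2},\qquad \Phi_{r,k}(s)=\mathbb E\left(s+i\sqrt{1-s^2}\,\xi\right)^r, \tag{1}$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. The variable $1-\xi^2$ has distribution $\mathrm{Beta}(\frac{k-2}2,\frac12)$.

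Let $u,v$ be square-integrable functions from $\mathbb S$ to a Hilbert space, with harmonic components $u^{[r]},v^{[r]}$. The Funk–Hecke formula gives

$$\mathbb E_s\langle u(x),v(y)\rangle=\sum_{r\ge0}\Phi_r(s)\langle u^{[r]},v^{[r]}\rangle,\qquad \sum_r|\langle u^{[r]},v^{[r]}\rangle|\le\|u\|_2\|v\|_2. \tag{2}$$

For bounded $g$, the integral operator with kernel $g(\langle x,y\rangle)$ acts on harmonics of degree $r$ as multiplication by $\hat g(r)=\int g\,\Phi_r\,\rho$.

### 2.3. Rudelson's Inequality

**Theorem 8** ([9]; see [13, Theorem 5.48]). *Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent copies of a bounded random vector $\xi$ in a separable Hilbert space. Then*

$$\Big(\mathbb E\Big\|\sum_i\xi_i\otimes\xi_i\Big\|\Big)^{1/2}\le\big(n\|\mathbb E\,\xi\otimes\xi\|\big)^{1/2}+C\big(\log n\cdot\mathbb E\max_i|\xi_i|^2\big)^{1/2}.$$

The cited statement is finite dimensional. The bound does not involve the dimension, so the general case follows by projection.

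## 3. PROOF OF THEOREMS 2 AND 6

We begin with a lemma that is used for both the upper and the lower bounds. It measures the cost of turning small entries into zeros. Let $p_i=\sum_jp_{ij}$.

**Lemma 9.** *For every set $S$ and every $Z$ with $\gamma_2(Z)\le1$,*

$$\|Z\|_P^2\le4\,\mathrm{err}_P(S)+\sum_{(i,j)\in S}p_i\,z_{ij}^2.$$

*Proof.* Let $e_i=\sum_{j:(i,j)\in S}z_{ij}^2$. Replace by zero every row with $e_i>1$. In the other rows, replace by zero the entries in $S$. The second step subtracts a matrix whose rows have length at most one. The result $Z'$ therefore has $\gamma_2(Z')\le2$. It vanishes on $S$, so $\|Z'\|_P^2\le4\,\mathrm{err}_P(S)$. For either kind of row, the contribution of row $i$ to $\|Z\|_P^2$ has decreased by at most $p_ie_i$. ∎

Applying this to entrywise powers gives the exponent $1/\ell$. Let $\mathcal R$ be the convex hull of $\{Z\circ Z:\gamma_2(Z)\le1\}$. We may assume throughout that $A$ is nonempty.

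**Lemma 10.** *Under the assumptions of Theorem 2, every $R\in\mathcal R$ satisfies*

$$\langle P,R\rangle\le(4\epsilon)^{1/\ell}+D^{1/\ell}\max_{(i,j)\in A}r_{ij}.$$

*Proof.* The inequality of Lemma 9 is affine in $Z\circ Z$, so it extends to $\mathcal R$. With $S=A$ it gives the case $\ell=1$. The set $\mathcal R$ consists of nonnegative matrices and is closed under entrywise products. Hence, by Jensen's inequality,

$$\langle P,R\rangle^\ell\le\sum_{i,j}p_{ij}r_{ij}^\ell\le4\epsilon+D\max_{(i,j)\in A}r_{ij}^\ell.$$

Now take $\ell$-th roots. ∎

*Proof of Theorem 2.* Put $\alpha=(4\epsilon)^{1/(2\ell)}$ and $b=D^{1/(2\ell)}$. We may assume $d\ge b^2$, since the error never exceeds one. By Lemma 10 and the minimax theorem, there is a single probability distribution $Q$ on $A$ with $\langle P,R\rangle\le\alpha^2+b^2\langle Q,R\rangle$ for all $R\in\mathcal R$. By homogeneity, every matrix $Z$ satisfies

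$$\|Z\|_P\le\alpha\,\gamma_2(Z)+b\|Z\|_Q. \tag{3}$$

Set $N=\lceil\sqrt d/b\rceil$ and $t=4b\sqrt{N/d}$. We view matrices as functions on $[n]^2$. For each $Z_0\in\mathcal N_N$ let $W=Z_0/\|Z_0\|_P$, or $W=0$ if $\|Z_0\|_P=0$.

The functional $Z\mapsto\mathbb E_P[WZ]$ is bounded by the right side of Eq. (3). By the Hahn–Banach theorem it is a sum of two functionals, bounded by $\alpha\gamma_2(Z)$ and $b\|Z\|_Q$ respectively. The second has the form $\mathbb E_Q[HZ]$ with $\|H\|_Q\le b$. Let $H_W$ be obtained from $H$ by replacing with zero the entries larger than $b^2/t$ in absolute value. Then $\mathbb E_Q|H-H_W|\le t$, and so

$$\big|\mathbb E_P[WZ]-\mathbb E_Q[H_WZ]\big|\le\alpha+t\qquad\text{whenever }\gamma_2(Z)\le1. \tag{4}$$

Draw $dn$ entries independently from $Q$, and let $S$ be the set drawn. Fix $W$ and a rank-one sign matrix $M$. The variable $H_WM$ has variance at most $b^2$ and is bounded by $b^2/t$. By Bernstein's inequality, its empirical mean differs from its expectation by more than $t$ with probability at most

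$$2\exp\big(-dnt^2/(4b^2)\big)=2e^{-4nN}.$$

There are at most $4^{n(N+1)}\le16^{nN}$ pairs $(W,M)$, so we can fix a draw with no such deviation.

Now let $Z$ vanish on $S$, with $\gamma_2(Z)\le1$. The empirical mean of $H_WZ$ is zero, so Grothendieck's inequality gives $|\mathbb E_Q[H_WZ]|\le2t$ for every $W$. Choose $Z_0$ as in Lemma 7, and the corresponding $W$. By Eq. (4),

$$\|Z\|_P-\frac4{\sqrt N}\le\mathbb E_P[WZ]\le\alpha+3t.$$

Both $1/N$ and $t^2$ are $O(b/\sqrt d)$. Hence $\|Z\|_P^2\le C(\alpha^2+b/\sqrt d)$. ∎

*Proof of Theorem 6.* If $d\ge n$, return $A$. Otherwise let $\eta=1/\sqrt d$. By duality,

$$\min_{W\text{ supported on }A}\big\{\gamma_2^*(P-W)+\eta\|W\|_1\big\}=\max\big\{\langle P,R\rangle:\gamma_2(R)\le1,\ |r_{ij}|\le\eta\text{ on }A\big\}.$$

The common value is at least $\eta$, as the constant matrix shows. By Cauchy–Schwarz it is at most $\sqrt{\mathrm{err}_P(A,\eta)}$. The minimum is a semidefinite program, so in polynomial time we can find $W$ that attains it within a factor of two.

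Apply Theorem 1 to the distribution $|W|/\|W\|_1$ to obtain $S$, or take $S=\emptyset$ if $W=0$. If $Z$ vanishes on $S$ and $\gamma_2(Z)\le1$, then

$$\|Z\|_P^2\le\gamma_2^*(P-W)+\langle|W|,Z\circ Z\rangle\le\gamma_2^*(P-W)+C\eta\|W\|_1.$$

This proves the first assertion. The second follows from Lemma 10, which gives $\mathrm{err}_P(A,\eta)\le(4\epsilon)^{1/\ell}+D^{1/\ell}\eta^2$. The converse is Lemma 9 with $p_i=1/n$. ∎

## 4. PROOF OF THEOREMS 3 AND 4

Both theorems come from one construction. We label the rows and columns by points $x_i,y_j$ of a sphere, and make an entry available only if $\langle x_i,y_j\rangle$ is within $\eta$ of a fixed number $a$. The matrix $(\langle x_i,y_j\rangle-a)^q$ is then nearly zero on the available entries, and a sparse subset cannot detect it. The whole set, however, also determines derivatives in the direction transverse to $\{\langle x,y\rangle=a\}$. This forces a matrix that vanishes on it to vanish to high order, and therefore to be small on average.

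The boundedness of such transverse derivatives is the phenomenon behind Schwartz's counterexample to spectral synthesis [10]. Varopoulos studied it for higher derivatives [11], and related spectral synthesis to tensor algebras [12]. We need a quantitative version for finite matrices.

**Theorem 11.** *There is a universal constant $K\ge1$ with the following property. Fix an integer $L\ge2$ and $0<a\le1/4$. Suppose that $\eta=\eta(n)\to0$ and $D=D(n)$ satisfy*

$$D\eta^{2L-2}\to\infty,\qquad n\eta^{2L-1}/\log n\to\infty. \tag{5}$$

*Then there are sets $A_n\subset[n]^2$, with at most $D$ entries in each row, such that:*

*(i) $\limsup_n\mathrm{err}(A_n)\le(4Ka)^{2L}$.*

*(ii) For all large $n$, all $S\subset A_n$ and all integers $q\ge1$,*

$$4\,\mathrm{err}(S)\ge(a/2)^{2q}-\eta^{2q}|S|/n.$$

The constant $K$ is given by Lemma 12 below. We fix a dimension $k\ge8L+2$ so large that

$$\Pr\big(|\langle x,y\rangle|>a\big)\le(2Ka)^{2L} \tag{6}$$

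for independent uniform $x,y\in\mathbb S$. This is possible since $\mathbb E\langle x,y\rangle^2=1/k$. In this section, constants in $O(\cdot)$ may depend on $L$, $a$ and $k$.

### 4.1. Kernels That Vanish to High Order

**Lemma 12.** *There is a universal $K\ge1$ such that, for $0\le m\le2L$ and $|s|\le1/2$, we have $|\Phi_r^{(m)}(s)|\le K^mm!$ for all $r$, and $\Phi_r^{(m)}(s)\to0$ as $r\to\infty$.*

*Proof.* For $|s|\le1/2$,

$$\big|s+i\sqrt{1-s^2}\,\xi\big|^2=1-(1-s^2)(1-\xi^2)\le e^{-3(1-\xi^2)/4}.$$

Together with Eq. (1), this settles the case $m=0$.

Let $m\ge1$. We may assume $r\ge m$. Differentiating $m$ times by Eq. (1) gives $\Phi_{r-m,k+2m}$ times $m$ factors. Each factor is at most $r(1+\frac r{k-1})\le m(1+\frac rm)^2$. Put $t=r/m$, and let $B$ have distribution $\mathrm{Beta}(\mu,\frac12)$, where $\mu=(k+2m-2)/2\ge3m$. Then

$$|\Phi_r^{(m)}(s)|\le(em)^m\,\mathbb E\Big[\big((1+t)e^{-3tB/16}\big)^{2m}\Big].$$

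We have $(1+t)e^{-\theta t}\le1/\theta$ for $0<\theta\le1$, so the integrand is at most $(6/B)^{2m}$. Moreover,

$$\mathbb E\,B^{-2m}=\prod_{i=1}^{2m}\frac{\mu-i+\frac12}{\mu-i}\le\Big(1+\frac1{2m}\Big)^{2m}\le e.$$

The bound follows from $m^m\le e^mm!$, and the limit from dominated convergence. ∎

By Lemma 12 and Eq. (2), the function $F(s)=\mathbb E_s\langle u(x),v(y)\rangle$ has $2L$ continuous derivatives on $[-\frac12,\frac12]$, for any square-integrable $u,v$. They satisfy $|F^{(m)}|\le K^mm!\,\|u\|_2\|v\|_2$. In particular,

$$\Lambda_m(u,v):=F^{(m)}(a)=\sum_r\Phi_r^{(m)}(a)\langle u^{[r]},v^{[r]}\rangle$$

is a bounded bilinear form. If $q\le2L$ and $\Lambda_m(u,v)=0$ for all $m<q$, then Taylor's theorem gives

$$|F(s)|\le(K|s-a|)^q\,\|u\|_2\|v\|_2\qquad(|s|\le\tfrac12). \tag{7}$$

**Definition 13.** *A pair $(u,v)$ is* flat *if $\Lambda_m(\varphi u,\psi v)=0$ for all $m<L$ and all bounded measurable real functions $\varphi,\psi$ on $\mathbb S$.*

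The next lemma shows that the square of a flat kernel vanishes to order $2L$. This doubling is what makes our exponents match.

**Lemma 14.** *Let $(u_\tau)$ and $(v_\pi)$ be finite families of measurable functions from $\mathbb S$ to a separable Hilbert space, with $\sum_\tau|u_\tau|^2\le1$ and $\sum_\pi|v_\pi|^2\le1$ everywhere. If all pairs $(u_\tau,v_\pi)$ are flat, then*

$$\sum_{\tau,\pi}\iint\langle u_\tau(x),v_\pi(y)\rangle^2\,d\sigma(x)\,d\sigma(y)\le(4Ka)^{2L}.$$

*Proof.* Let $Z_{\tau\pi}(x,y)=\langle u_\tau(x),v_\pi(y)\rangle$. By Eq. (7), for $|s|\le\frac12$,

$$\big|\mathbb E_s[\varphi(x)\psi(y)Z_{\tau\pi}(x,y)]\big|\le(K|s-a|)^L\|\varphi\|_\infty\|\psi\|_\infty.$$

A smooth function $W$ on $\mathbb S\times\mathbb S$ extends to a smooth periodic function on $\mathbb R^{2k}$. Its Fourier series expresses it as an absolutely convergent sum of products $\varphi(x)\psi(y)$. Therefore

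$$|\mathbb E_s[WZ_{\tau\pi}]|\le C_W|s-a|^L, \tag{8}$$

where $C_W$ is controlled by finitely many derivatives of $W$.

We turn this into a pointwise bound by averaging over rotations. Let $\kappa$ be a smooth probability density on $SO(k)$, and put

$$Z^\kappa_{\tau\pi}(x,y)=\int\kappa(O)\,Z_{\tau\pi}(Ox,Oy)\,dO.$$

Then $Z^\kappa_{\tau\pi}(x,y)=\langle u^\kappa_\tau(x),v^\kappa_\pi(y)\rangle$, where $u_\tau^\kappa(x)$ is the function $O\mapsto u_\tau(Ox)$ in the vector-valued space $L^2(\kappa\,dO)$, and likewise for $v_\pi^\kappa$. We still have $\sum|u^\kappa_\tau|^2\le1$ and $\sum|v^\kappa_\pi|^2\le1$.

Fix $(x,y)$ with $s=\langle x,y\rangle\in[-\frac12,\frac12]$. For a linearly independent pair $(x',y')$, let $W(x',y')$ be the average of $\kappa$ over the rotations that take the Gram–Schmidt frame of $(x,y)$ to that of $(x',y')$. This is a smooth function of $(x,y,x',y')$. Multiply it by a fixed smooth function of $\langle x',y'\rangle$ that equals one on $[-\frac12,\frac12]$ and vanishes near $\pm1$. Then $W$ is smooth on $\mathbb S\times\mathbb S$, with derivatives bounded uniformly in $(x,y)$.

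Conditioning a Haar-distributed $O$ on $(Ox,Oy)$ shows that $Z^\kappa_{\tau\pi}(x,y)=\mathbb E_s[WZ_{\tau\pi}]$. So Eq. (8) gives

$$|Z^\kappa_{\tau\pi}(x,y)|\le C_\kappa|\langle x,y\rangle-a|^L. \tag{9}$$

Now consider

$$F(s)=\mathbb E_s\sum_{\tau,\pi}(Z^\kappa_{\tau\pi})^2=\mathbb E_s\Big\langle\sum_\tau u^\kappa_\tau(x)\otimes u^\kappa_\tau(x),\ \sum_\pi v^\kappa_\pi(y)\otimes v^\kappa_\pi(y)\Big\rangle.$$

Both tensor-valued functions have norm at most one at every point. Hence $F\le1$, and $F$ has $2L$ continuous derivatives on $[-\frac12,\frac12]$. By Eq. (9), its derivatives of order less than $2L$ vanish at $a$. Equation (7) now gives a bound that does not depend on $\kappa$, namely $F(s)\le(2Ka)^{2L}$ for $|s|\le a$. By Eq. (6),

$$\sum_{\tau,\pi}\iint(Z^\kappa_{\tau\pi})^2=\int F\rho\le2(2Ka)^{2L}\le(4Ka)^{2L}.$$

Finally, as $\kappa$ concentrates at the identity, $Z^\kappa_{\tau\pi}\to Z_{\tau\pi}$ in $L^2(\sigma\times\sigma)$. ∎

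### 4.2. Constructing the Available Set

Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent uniform points of $\mathbb S$. For a bounded measurable function $g$ on $[-1,1]$, let $M[g]$ be the matrix with entries $g(\langle x_i,y_j\rangle)/n^2$.

**Lemma 15.** *We have*

$$\mathbb E\,\gamma_2^*(M[g])\le\sup_r|\hat g(r)|+C\|g\|_{L^2(\rho)}\sqrt{\frac{\log n}n}+C\|g\|_\infty\frac{\log n}n.$$

*Proof.* Write $\lambda=\sup_r|\hat g(r)|$ and $b=\|g\|_{L^2(\rho)}$. The vectors $g(\langle x_i,\cdot\rangle)\in L^2(\sigma)$ have length $b$, and their second moment operator has norm $\lambda^2$. By Theorem 8, their Gram matrix $\Gamma$ satisfies

$$(\mathbb E\|\Gamma\|)^{1/2}\le\lambda\sqrt n+Cb\sqrt{\log n}.$$

Given the $x_i$, the columns of $n^2M[g]$ are independent and identically distributed, with second moment matrix $\Gamma$. Given $y_j$, the squared length of column $j$ is a sum of $n$ independent variables in $[0,\|g\|_\infty^2]$, each with mean $b^2$. By Chernoff's bound, the largest squared length of a column has expectation at most $C(nb^2+\|g\|_\infty^2\log n)$. A second application of Theorem 8, followed by Jensen's inequality, gives

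$$\mathbb E\|n^2M[g]\|\le\lambda n+Cb\sqrt{n\log n}+C\|g\|_\infty\log n.$$

The lemma follows from $\gamma_2^*(M)\le n\|M\|$. ∎

For each $m<L$ we approximate $\Lambda_m$ in two ways. The first approximation is supported near $a$. Fix a smooth probability density $\omega$ supported in $[-1,1]$, and put

$$\omega_\eta(s)=\eta^{-1}\omega\big((s-a)/\eta\big),\qquad g_m=(-1)^m\omega_\eta^{(m)}/\rho.$$

The function $g_m$ is supported in $[a-\eta,a+\eta]$ and is $O(\eta^{-m-1})$. Integration by parts and Lemma 12 give, uniformly in $r$,

$$\hat g_m(r)=\int\omega_\eta\,\Phi_r^{(m)}=\Phi_r^{(m)}(a)+O(\eta).$$

The second approximation does not depend on $n$. Since $\Phi_r^{(m)}(a)\to0$, for every integer $t\ge1$ there is a polynomial $h_{m,t}$ with

$$\sup_r|\hat h_{m,t}(r)-\Phi_r^{(m)}(a)|\le4^{-t}. \tag{10}$$

Fix $t$ and apply Lemma 15 to $g_m-h_{m,t}$. This function has $L^2(\rho)$ norm $O(\eta^{-L+1/2})$ and supremum $O(\eta^{-L})$. By Eq. (5), for large $n$,

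$$\mathbb E\,\gamma_2^*(M[g_m]-M[h_{m,t}])\le2\cdot4^{-t}.$$

This therefore holds for all $m<L$ and all $t\le t_n$, for some sequence $t_n\to\infty$. By Markov's inequality and a union bound, with probability at least $3/4$,

$$\gamma_2^*(M[g_m]-M[h_{m,t}])\le8L\,2^{-t}\qquad(m<L,\ t\le t_n). \tag{11}$$

Also $\mathbb E\|M[g_m]\|_1=O(\eta^{-m})$. So with probability at least $3/4$,

$$\|M[g_m]\|_1=O(\eta^{-(L-1)})\qquad(m<L). \tag{12}$$

The empirical measures of the $x_i$ and of the $y_j$ converge weakly to $\sigma$ in probability. We may thus fix points for each large $n$ so that Eqs. (11) and (12) hold and both empirical measures converge weakly to $\sigma$.

By Eq. (5) we can choose $d'=o(D)$ with $d'\eta^{2L-2}\to\infty$. Apply Theorem 1, with parameter $d'$, to the normalized positive and negative parts of each $M[g_m]$, ignoring any part that is zero. Let $A'_n$ be the union of the resulting sets. It has at most $2Ld'n$ entries, and all of them satisfy $|\langle x_i,y_j\rangle-a|\le\eta$. By Eq. (12), uniformly over matrices $R$ that vanish on $A'_n$ and have $\gamma_2(R)\le1$,

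$$\langle M[g_m],R\rangle\to0\qquad(m<L). \tag{13}$$

Finally, obtain $A_n$ from $A_n'$ by emptying every row that has more than $D$ entries. There are $o(n)$ such rows. A matrix that vanishes on $A_n$ will vanish on $A_n'$ once these rows are replaced by zero, so

$$\mathrm{err}(A_n)\le\mathrm{err}(A'_n)+o(1). \tag{14}$$

### 4.3. Bounding the Errors

*Proof of Theorem 11.* For (ii), let $z_{ij}=(\langle x_i,y_j\rangle-a)/(1+a)$. Then $\gamma_2(Z)\le1$, and $|z_{ij}|\le\eta$ on $A_n$. The mean of the $z_{ij}$ tends to $-a/(1+a)$. For large $n$, the mean of $z_{ij}^{2q}$ is therefore at least $(a/2)^{2q}$. Apply Lemma 9 to the matrix $(z_{ij}^q)$.

For (i), by Eq. (14) it suffices to treat $A_n'$. Let $Z=Z_n$ attain $\mathrm{err}(A_n')$, and write $z_{ij}=\langle\mathbf u_i,\mathbf v_j\rangle$ with vectors of length at most one. Pass to a subsequence along which $\mathrm{err}(A_n')$ tends to its upper limit.

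The vectors $\mathbf u_i$ need not vary regularly with $x_i$, so a direct weak limit could lose most of $Z$. To prevent this we first split the rows and columns into classes. Fix $N$. Every matrix in $\mathcal N_N$ is constant on the blocks $I_\tau\times J_\pi$ of a partition of the rows into $2^N$ classes $I_\tau$ and of the columns into $2^N$ classes $J_\pi$, some possibly empty. Take the partitions that Lemma 7 gives for $Z$, and let $\bar Z$ be obtained by averaging $Z$ over each block. Averaging is an orthogonal projection, so

$$\mathrm{err}(A_n')\le\frac1{n^2}\sum_{i,j}\bar z_{ij}^2+\frac4N. \tag{15}$$

For continuous $\varphi,\psi$ on $\mathbb S$, define

$$U_{\tau,n}(\varphi)=\frac1n\sum_{i\in I_\tau}\varphi(x_i)\mathbf u_i,\qquad V_{\pi,n}(\psi)=\frac1n\sum_{j\in J_\pi}\psi(y_j)\mathbf v_j.$$

Since $C(\mathbb S)$ is separable, along a further subsequence all inner products among these vectors converge. We may also assume that the measures $\frac1n\sum_{i\in I_\tau}\delta_{x_i}$ and $\frac1n\sum_{j\in J_\pi}\delta_{y_j}$ converge weakly. In each family the limits sum to $\sigma$, so they have densities $f_\tau$ and $\tilde f_\pi$ with $\sum f_\tau=\sum\tilde f_\pi=1$.

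The limiting inner products form a positive semidefinite kernel. They are therefore realized by linear maps $U_\tau,V_\pi$ from $C(\mathbb S)$ to a separable Hilbert space, with $|U_\tau(\varphi)|\le\int|\varphi|f_\tau\,d\sigma$, and likewise for $V_\pi$. By the Radon–Nikodym theorem for Hilbert spaces,

$$U_\tau(\varphi)=\int\varphi\,f_\tau^{1/2}u_\tau\,d\sigma,\qquad V_\pi(\psi)=\int\psi\,\tilde f_\pi^{1/2}v_\pi\,d\sigma,$$

for some measurable $u_\tau,v_\pi$ with $|u_\tau|^2\le f_\tau$ and $|v_\pi|^2\le\tilde f_\pi$.

We claim that every pair $(u_\tau,v_\pi)$ is flat. Take $m<L$ and continuous $\varphi,\psi$ bounded by one. Put $u=\varphi f_\tau^{1/2}u_\tau$ and $v=\psi\tilde f_\pi^{1/2}v_\pi$. Let $R_n$ have entries $\varphi(x_i)\psi(y_j)z_{ij}$ on $I_\tau\times J_\pi$, and zero elsewhere. This matrix vanishes on $A_n'$ and has $\gamma_2(R_n)\le1$. By Eqs. (11) and (13),

$$\limsup_n|\langle M[h_{m,t}],R_n\rangle|\le8L\,2^{-t}.$$

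The polynomial $h_{m,t}(\langle x,y\rangle)$ is a finite sum of products of a continuous function of $x$ and a continuous function of $y$. Hence

$$\langle M[h_{m,t}],R_n\rangle\to\iint h_{m,t}(\langle x,y\rangle)\langle u(x),v(y)\rangle\,d\sigma\,d\sigma=\sum_r\hat h_{m,t}(r)\langle u^{[r]},v^{[r]}\rangle.$$

By Eq. (10), this limit is within $4^{-t}$ of $\Lambda_m(u,v)$. Letting $t\to\infty$ gives $\Lambda_m(u,v)=0$.

Since $\Lambda_m$ is continuous on $L^2\times L^2$, the same holds for all bounded measurable $\varphi,\psi$. Now replace $\varphi$ by $\varphi f_\tau^{-1/2}1_{\{f_\tau>\theta\}}$, do the same for $\psi$, and let $\theta\to0$. The function $u_\tau$ vanishes wherever $f_\tau$ does, and likewise for $v_\pi$. We obtain $\Lambda_m(\varphi u_\tau,\psi v_\pi)=0$, as claimed.

The block $I_\tau\times J_\pi$ contributes

$$\frac{\langle U_{\tau,n}(1),V_{\pi,n}(1)\rangle^2}{|I_\tau||J_\pi|/n^2}$$

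to the first term on the right of Eq. (15), where an empty block contributes zero. This is at most $|I_\tau||J_\pi|/n^2$, so it tends to zero if the denominator does. Otherwise it tends to

$$\frac{\Big(\iint f_\tau(x)^{1/2}\tilde f_\pi(y)^{1/2}\langle u_\tau(x),v_\pi(y)\rangle\Big)^2}{\int f_\tau\int\tilde f_\pi}\le\iint\langle u_\tau(x),v_\pi(y)\rangle^2.$$

Summing over the blocks and applying Lemma 14 gives $\limsup\mathrm{err}(A_n')\le(4Ka)^{2L}+4/N$. Since $N$ is arbitrary, (i) follows. ∎

It remains to choose the parameters. In both proofs below we take $a=\epsilon^{1/(2L)}/(8K)$. Then (i) gives $\mathrm{err}(A_n)\le\epsilon$ for large $n$.

*Proof of Theorem 3.* Take $L=\ell+1$, and define $\eta$ by $\eta^{-2}=\sqrt{dD^{1/\ell}}$. Since $1\le d=o(D^{1/\ell})$, we have $\eta\to0$, $d\eta^2\to0$ and $D\eta^{2\ell}\to\infty$. For large $n$ we also have $\eta^{-(2\ell+1)}\le D^{3/2}\le n^{3/4}$. Thus Eq. (5) holds. By (ii) with $q=1$, every $S\subset A_n$ of at most $dn$ entries satisfies

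$$\mathrm{err}(S)\ge\frac{a^2}{16}-o(1)\ge c\,\epsilon^{1/(\ell+1)}.$$

∎

*Proof of Theorem 4.* Choose integers $1\le q<L$ with $\delta\le q/L\le\beta$. Take $D=n$ and $\eta=n^{-\theta}$, where $\frac1{2L}<\theta<\frac1{2L-1}$. Then Eq. (5) holds, and $\eta^{2q}n^\delta\to0$. By (ii), for large $n$ every $S\subset A_n$ of at most $n^{1+\delta}$ entries satisfies

$$\mathrm{err}(S)\ge\frac15\Big(\frac a2\Big)^{2q}=\frac{\epsilon^{q/L}}{5(16K)^{2q}}\ge c_{\delta,\beta}\,\epsilon^\beta.$$

∎

*Proof of Corollary 5.* For the first part, let $\ell=\ell(n)\to\infty$ so slowly that $\mathrm{err}(A_n)^{1/\ell}\to0$. Apply Theorem 2, or the algorithm of Theorem 6, with $D=n$ and $d=\lceil n^{1/\ell}\log n\rceil$.

For the second part we may assume $d(n)\ge1$. For each fixed $\ell$, Theorem 3 applies with $D=\sqrt n$ and $\epsilon=2^{-(\ell+1)}$, because $d(n)=o(n^{1/(2\ell)})$. For all large $n$ it gives a set of error at most $2^{-(\ell+1)}$ whose subsets of at most $d(n)n$ entries all have error at least $c/2$. Now let $\ell$ tend to infinity sufficiently slowly with $n$. ∎
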